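\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}

\title{Min-Sum Clustering under Approximation Stability: An Approximation Scheme with Few Queries for Large Clusters, and Hardness for Small Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider metric min-sum clustering of $n$ points when distances are available only through \emph{one versus all} queries and the instance has the $(1+\alpha,\epsilon)$ approximation stability property. Suppose that every optimal cluster has $\Omega(\epsilon n)$ points, and at least two. For every fixed $\alpha>0$ we give a randomized polynomial-time approximation scheme that makes $O(k\log k)$ queries for any fixed accuracy, where $k$ is part of the input. In particular, the target clustering can be recovered with error below $\epsilon$ if its clusters have at least $\max(2,2\epsilon n)$ points. We then show that the size assumption is needed. If clusters may have only $n^{0.99}$ points, error $\Omega(\epsilon/\alpha)$ is unavoidable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. This holds for min-sum, $k$-median and $k$-means in finite metrics, and it answers a question of Balcan, Blum and Gupta. Finally, unless $\mathrm{P}=\mathrm{NP}$, min-sum has no polynomial-time approximation better than $1.463$, even when using $k-1$ clusters multiplies the optimum by any prescribed constant.
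\end{abstract}

\section{Introduction}

A protein database can be far too large for all pairs of its sequences to be compared. A search program such as BLAST, however, quickly compares one sequence with all the others. Voevodski, Balcan, R{\"o}glin, Teng and Xia \cite{vbrtx10,vbrtx11} model such a search as a \emph{one versus all} distance query, and ask how accurately one can cluster with few of these queries.

Their assumption is the $(c,\epsilon)$-property of Balcan, Blum and Gupta \cite{bbg}: every $c$-approximation of the objective misclassifies less than an $\epsilon$ fraction of the points. The purpose of this line of work is to obtain the accuracy of a $c$-approximation efficiently, even when $c$ is close to 1. For the \emph{min-sum} objective this has been achieved only in part. The algorithm of \cite{vbrtx11} applies when $c=2(1+\alpha)$ and all target clusters have at least $(6+240/\alpha)\epsilon n$ points. Its error is $O(\epsilon/\alpha)$, and its bound of $O(k\log k)$ queries is for balanced clusters. With all distances at hand, Balcan and Braverman \cite{bb} handle every $c=1+\alpha$, and also allow small clusters if $k$ is small or a short list of answers may be returned. To our knowledge, no polynomial-time algorithm for arbitrary $k$ was known to reach error $\epsilon$. For unrestricted cluster sizes the guarantee is $O(\epsilon/\alpha)$ even for $k$-median and $k$-means, and \cite{bbg} asks whether this form is intrinsic.

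We show that the answer depends on the cluster sizes. If all optimal clusters have $\Omega(\epsilon n)$ points and none is a singleton, then for every fixed $\alpha>0$ the min-sum objective itself has a polynomial-time approximation scheme that uses $O(k\log k)$ queries (Theorem~\ref{thm:main}). The clusters need not be balanced, and the error is below $\epsilon$. If clusters may be smaller by a factor $n^{\zeta}$, for any fixed $\zeta>0$, then error $\Omega(\epsilon/\alpha)$ is unavoidable unless $\mathrm{NP}=\mathrm{RP}$, even when all distances are given (Theorem~\ref{thm:error}). This lower bound also covers $k$-median and $k$-means in finite metrics, where it matches \cite{bbg} up to a constant.

For $k$-median, Awasthi, Blum and Sheffet \cite{abs} obtain an approximation scheme as soon as $k-1$ clusters cost a constant factor more than $k$ clusters. This condition follows from approximation stability with large clusters, so one might hope to use it for min-sum. We prove that this is impossible unless $\mathrm{P}=\mathrm{NP}$. However large the constant factor is, min-sum remains hard to approximate better than $1.463$ (Theorem~\ref{thm:deletion}). This also improves the factor $1.415$ known for unrestricted instances \cite{ckl}.

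Without stability, the best published approximation ratio for arbitrary $k$ is $O(\log n)$ \cite{bfss}. The approximation schemes of \cite{fkkr,klrsz} take time superpolynomial in $k$. Balcan and Liang \cite{bl} obtain near-optimal min-sum clusterings under perturbation resilience, but their resilience factor grows with the ratio between the largest and the smallest cluster size.

Several of our tools come from earlier work. The division into cores and bad points follows \cite{bbg,vbrtx11}. Guessing sampled quantities and then solving a linear program is the method of \cite{akk}, and Lemma~\ref{lem:quad} is a standard column sampling argument \cite{fkv}. Estimators like that of Lemma~\ref{lem:estimate} appear in \cite{cck}. Strong probabilistically checkable proofs were first applied to stable clustering in \cite{fks}, for exact optimization under perturbation resilience. Partitions into cliques and perfect dominating sets are used for related hardness results in \cite{br}.

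\section{Preliminaries}

Let $S$ be a set of $n$ points with a metric $d$. Distinct points may be at distance zero, as duplicate sequences are. A one versus all query at $y$ returns $d(x,y)$ for all $x\in S$, and a queried point is called a \emph{landmark}. A $k$-clustering divides $S$ into $k\ge2$ sets. We allow empty sets, which can be filled without raising the cost.

For $X\subseteq S$ let $d(x,X)=\sum_{y\in X}d(x,y)$. We identify $X$ with its indicator vector, and for $w\in[0,1]^S$ we write
\[
|w|=\sum_x w(x),\qquad \Phi(w)=\frac12\sum_{x,y}w(x)w(y)d(x,y).
\]
The \emph{min-sum} cost of a clustering $\{C_1,\dots,C_k\}$ is $\sum_i\Phi(C_i)$, and its minimum is $\OPT$. The triangle inequality gives, for nonempty $X$,
\begin{align}
d(x,X)&\le d(y,X)+|X|\,d(x,y),\label{eq:lip}\\
|X|\,d(x,y)&\le d(x,X)+d(y,X),\label{eq:close}\\
\Phi(w)&\le \frac{|w|}{|X|}\sum_x w(x)d(x,X).\label{eq:inner}
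\end{align}

For $k$-clusterings $C$ and $C'$ let $\dist(C,C')=\min_\pi\frac1n\sum_i|C_i\setminus C'_{\pi(i)}|$, where $\pi$ ranges over the permutations of $\{1,\dots,k\}$. This distance obeys the triangle inequality. The \emph{error} of a clustering is its distance from an unknown target $C_T$.

\begin{definition}[\cite{bbg}]
An instance has the $(c,\epsilon)$-property for an objective if every $k$-clustering whose cost is at most $c$ times the optimum has error less than $\epsilon$.
\end{definition}

We take $c=1+\alpha$ with $0<\alpha\le1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute in all proofs.

\section{Algorithm Overview}

Algorithm~\ref{alg:main} outlines the method. It first divides the points into slightly more than $k$ cells. It then tries each way of forming about $k$ groups from the cells. The points near the middle of a group are fixed in one cluster, and the others form a small \emph{pool}. Linear programs distribute the pool among the clusters, and a final sample identifies a good solution.

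\begin{algorithm}[H]
\caption{Landmark-Pool-Clustering$(S,k,m,\tau,\eta)$}
\begin{algorithmic}[1]
\STATE find $k$ approximate $k$-median centers, add a few sampled centers, and form their cells;
\STATE query a first batch of random points from the cells;
\FOR{each grouping of the cells}
\STATE compute the fixed sets $K_1,\dots,K_k$ and the pool $U$;
\FOR{each guess about the clusters that receive many points of $U$}
\STATE solve a linear program that assigns $U$ fractionally;
\ENDFOR
\ENDFOR
\STATE query a second batch and estimate the cost of each fractional solution;
\RETURN a random rounding of the solution with the smallest estimate;
\end{algorithmic}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $(S,d)$ has the $(1+\alpha,\epsilon)$-property for min-sum, and that every cluster of some optimal clustering has at least $m\ge2$ points. Let $\tau\ge\max(1,\epsilon n/m)/\alpha$ be an integer and let $0<\eta\le1$. Given $k,m,\tau$ and $\eta$, Algorithm~\ref{alg:main} returns a $k$-clustering of cost at most $(1+\eta)\OPT$ with probability at least $0.9$. It makes $\poly(\tau/\eta)\,k\log k$ one versus all queries and runs in time $k^{\poly(\tau/\eta)}\poly(n)$.
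\end{theorem}

\begin{corollary}
Fix $\alpha$. Suppose that $(S,d)$ has the $(1+\alpha,\epsilon)$-property for min-sum, that $\epsilon$ is known, and that every target cluster has at least $\max(2,2\epsilon n)$ points. Then polynomial time and $O(k\log k)$ queries suffice to find a clustering of error less than $\epsilon$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
An optimal clustering has error less than $\epsilon$, so each of its clusters has more than $\max(1,\epsilon n)$ points. Take $m=\max(2,\lceil\epsilon n\rceil)$, $\tau=\lceil1/\alpha\rceil$ and $\eta=\alpha$. \qed
\end{proof}

The intuition is as follows. Stability leaves only $O(\tau^2m)$ points whose cluster is unclear. The algorithm of \cite{vbrtx11} needs every cluster to outnumber such points, and it may misclassify all of them. Here they can make up entire clusters and carry most of the cost, so they must be placed almost optimally. A cluster that receives far fewer than $m$ of them has a nearly linear cost. Only $\poly(\tau/\eta)$ clusters can receive more. For each of those, the nonlinear part of the cost is nearly determined by a few sums of landmark distances, which we can guess.

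\section{Algorithm Analysis}

We give the algorithm in full, describe what stability implies, and prove Theorem~\ref{thm:main}. The supporting lemmas follow the proof.

\subsection{Algorithm Description}

Let $b=4000\tau^2m$, $B=8b$ and $h=3B/m=O(\tau^2)$. Let $\xi$ be a sufficiently small constant multiple of $\eta$, and let $\nu=\xi^4/h^2$. The sample sizes are
\[
q_0=\Theta(\tau^3),\qquad q=\Theta\bigl(h/(\xi\nu^4)\bigr),\qquad T=\poly(\tau/\eta)\log k.
\]
They are chosen sufficiently large in this order, with $T$ even and $T\ge3q$.

\paragraph{Cells.}
Query $2k$ points in turn. The first is uniform, and each later one is drawn with probability proportional to its distance from the nearest earlier one (stop if all these distances vanish). Choose $k$ centers among them with the 6-approximation for $k$-median of \cite{jv}, which needs only the distances already known. If their $k$-median cost is zero, return their clustering. Otherwise draw and query $q_0$ more centers independently, with probability proportional to the distance from the nearest of the $k$ centers.

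Assign each point $x$ to a nearest center $\ell(x)$, and let $r(x)=d(x,\ell(x))$. This gives at most $k+q_0$ \emph{cells}. Remove from a cell its $B$ points of largest $r(x)$. If at least $m$ points remain, they form the \emph{inner part} of the cell. Points in no inner part are \emph{outer}. All ties between points are broken by one fixed order.

\paragraph{Groupings and pools.}
A \emph{grouping} discards cells with at most $B$ points in total, and combines the other cells into at least $k-h$ and at most $k$ groups. Give a point $x$ of a group $G$ the weight $|G|\,r(x)$. Put in the pool $U$ the discarded cells and the $B$ grouped points of largest weight, or all grouped points if there are fewer. Then add to $U$ every group that has fewer than $m/2$ points left. The remainders of the groups, together with enough empty sets, are $K_1,\dots,K_k$. Skip the grouping if $|U|>hm$. Note that $|U|\ge m$ and that all points of $U$ are outer.

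\paragraph{Samples.}
Call $w\in[0,1]^S$ \emph{admissible} if $|w|\ge m/2$ and $w$ is identically 0 or identically 1 on each inner part. By Lemma~\ref{lem:sample}, a single batch of queries supplies, for any given admissible $w$, $T$ independent landmarks with distribution $w/|w|$. The algorithm aborts if a required sample is unavailable, or if the two batches together take more than 100 times their expected size.

The first batch serves all groupings. For nonempty $K_i$, let $\tilde d(x,K_i)$ be $|K_i|$ times the average distance from $x$ to $T$ samples from $K_i$. For empty $K_i$ let it be 0. From $U$ take three sequences of $q$ samples each, and call the third $y_1,\dots,y_q$.

\paragraph{Linear programs.}
A \emph{guess} consists of a set $I$ of at most $h/\xi$ indices and, for each $i\in I$,
\begin{itemize}
\item a point $c_i$ of the first sequence and a point $c_i'$ of the second,
\item a multiple $s_i$ of $\xi^2m$ in $[0,2hm]$,
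\item integers $g_{i1},\dots,g_{iq}$ between 0 and $\lceil1/\nu\rceil$.
\end{itemize}
For $i\in I$ and $x,y\in U$ put $R_i=d(c_i,c_i')$ and
\[
\Gamma_i(x,y)=d(x,c_i)+d(y,c_i)-d(x,y),\qquad H_i(x,y)=\min\{\Gamma_i(x,y),2R_i\}.
\]
The variables are vectors $z_1,\dots,z_k\in[0,1]^U$ with $\sum_i z_i(x)=1$ for all $x\in U$. We require $|K_i|+|z_i|\ge m$ for all $i$, $|z_i|\le\xi m$ for $i\notin I$, $|z_i|\le s_i$ for $i\in I$, and
\begin{equation}\label{eq:finger}
\bigl|(H_iz_i)(y_j)-2g_{ij}\nu R_i|U|\bigr|\le\nu R_i|U|\qquad(i\in I,\ 1\le j\le q).
\end{equation}
The coefficients are known because $c_i$ and $y_j$ are landmarks. Define
\[
\Lambda(z)=\sum_{i=1}^k\sum_{x\in U}z_i(x)d(x,K_i)+\sum_{i\in I}s_i\sum_{x\in U}z_i(x)d(x,c_i).
\]
The program minimizes $\Lambda$ with $\tilde d(x,K_i)$ in place of $d(x,K_i)$. If it is feasible, its solution gives a \emph{candidate} $(w_1,\dots,w_k)$ with $w_i=K_i+z_i$. Each $w_i$ is admissible. The cost of the candidate is $\sum_i\Phi(w_i)$.

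\paragraph{Selection.}
Using an independent second batch, estimate every $\Phi(w_i)$ of every candidate by Lemma~\ref{lem:estimate}. Take the candidate with the least estimated cost, and put each $x$ in cluster $i$ with probability $w_i(x)$, independently.

\subsection{Structure of the Clustering Instance}

Let $C_1,\dots,C_k$ be the optimal clustering in Theorem~\ref{thm:main}, and suppose that $\OPT>0$. Put
\[
\theta=\frac{\OPT}{12\tau^2m},\qquad\sigma=\frac{\theta}{160},\qquad N_i=\{x\in S: d(x,C_i)\le\theta/10\}.
\]
These quantities occur only in the analysis. A point $x\in C_i$ is \emph{ambiguous} if $d(x,C_j)\le\theta$ for some $j\ne i$. It is \emph{good} if it is not ambiguous and $d(x,C_i)\le\sigma$, and it is \emph{bad} otherwise. A cluster $C_i$ is \emph{regular} if at least half of its points are good and $N_i\subseteq C_i$. The good points of a regular cluster form its \emph{core} $X_i$. Lemma~\ref{lem:structure} establishes the following facts.
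\begin{enumerate}
\item Any two points of $N_i$ are within distance $\theta/(5|C_i|)$.
\item At most $b$ points are bad.
\item The clusters that are not regular contain at most $3b$ points in total.
\end{enumerate}
In particular, at most $4b$ points lie outside the cores.

\subsection{Proof of Theorem~\ref{thm:main}}

The argument has three steps. Some grouping fixes only points that are placed correctly. For that grouping, some guess yields a nearly optimal candidate. There are few enough candidates for one batch of queries to evaluate all of them.

\begin{proof}
The optimal $k$-median cost $\mu$ is at most $\sum_i2\Phi(C_i)/|C_i|\le2\OPT/m$. Wei \cite{wei}, extending \cite{av}, proves that in any metric the $2k$ points sampled as above have expected $k$-median cost $O(\mu)$ when all of them are used as centers. Replacing each optimal center by its nearest sampled point gives $k$ sampled centers whose cost is larger than that by at most $2\mu$. So with probability at least $0.99$ the $k$ chosen centers have cost $O(\OPT/m)$. If their cost is zero, as it is when $\OPT=0$, the output is optimal. Assume that it is positive.

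By Lemma~\ref{lem:group}, with probability at least $0.99$ some grouping has $|U|\le hm$ and $K_i\subseteq N_i\cap C_i$ for all $i$. By Lemma~\ref{lem:lp}, with probability at least $0.97$ this grouping yields a candidate of cost $(1+O(\xi))\OPT$.

A grouping is described by choosing one cell in each group and saying what happens to the at most $q_0+h$ other cells. Hence there are $(k+q_0)^{O(q_0+h)}$ groupings. Each has $k^{\poly(\tau/\eta)}$ guesses, so there are $k^{\poly(\tau/\eta)}$ candidates and sampled vectors in all. This bound does not depend on $T$. By Lemmas~\ref{lem:sample} and~\ref{lem:estimate}, a union bound and Markov's inequality, the following holds with probability at least $0.97$ for a suitable $T=\poly(\tau/\eta)\log k$. The algorithm does not abort, and every estimate has relative error at most $2\xi$. The selected candidate then has cost $(1+O(\xi))\OPT$.

Since $d(x,x)=0$, the expected cost after rounding equals the cost of the candidate. The cost after rounding is never below $\OPT$. By Markov's inequality it exceeds $\OPT$ by at most $O(\xi)\OPT\le\eta\OPT$ with probability at least $0.99$. The failure probabilities sum to less than $0.1$.

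The number of queries is $2k+q_0+O(Th(k+q_0))$. Each candidate requires one linear program of polynomial size, which gives the running time. \qed
\end{proof}

\begin{lemma}\label{lem:structure}
Under the hypotheses of Theorem~\ref{thm:main} and with $\OPT>0$, facts 1--3 hold.
\end{lemma}

\begin{proof}
Fact 1 follows from \eqref{eq:close}.

For fact 2 let $t=\lceil2\alpha\tau m\rceil$, so that $2\epsilon n\le t\le3\alpha\tau m$. Suppose that at least $3t$ points are ambiguous. Since $\lfloor s/2\rfloor\ge s/3$ for $s\ge2$, we can pick $t$ of them while taking at most half of each cluster. Move each picked point $x$ to another cluster $C_j$ with $d(x,C_j)\le\theta$. By \eqref{eq:inner}, the cost rises by at most
\[
t\theta(1+t/m)\le12\alpha\tau^2m\theta=\alpha\OPT.
\]
Each cluster keeps at least half of its points, so the identity is an optimal matching between the old and the new clustering. Their distance is therefore $t/n\ge2\epsilon$. Yet both have error less than $\epsilon$, a contradiction. Thus at most $9\tau m$ points are ambiguous. Also $\sum_i\sum_{x\in C_i}d(x,C_i)=2\OPT$, so at most $2\OPT/\sigma=3840\tau^2m$ further points are bad.

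For fact 3, the clusters in which most points are bad contain at most $2b$ points. Any other cluster $C_i$ that is not regular has a good point $y$, and there is a point $x\in N_i\cap C_j$ for some $j\ne i$. We charge $C_i$ to $C_j$. Optimality gives $d(x,C_j)\le d(x,C_i)$, so $x\in N_j$. By \eqref{eq:lip} and fact 1,
\[
\theta<d(y,C_j)\le\frac{\theta}{10}+\frac{|C_j|\theta}{5|C_i|},
\]
so $|C_j|>|C_i|$. The same two inequalities now show that every $u\in N_j$ has $d(u,C_i)\le3\theta/10$. Hence $C_j$ has no good point.

Suppose that a second cluster $C_{i'}$ is charged to $C_j$ through a point $x'\in N_{i'}\cap N_j$, where by symmetry $|C_{i'}|\ge|C_i|$. A good point $y'\in C_{i'}$ would have $d(y',C_i)\le d(x',C_i)+\theta/5\le\theta/2$, which is impossible. So the charged clusters are mapped injectively to larger clusters that consist of bad points. They therefore contain at most $b$ points. \qed
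\end{proof}

\begin{lemma}\label{lem:group}
Suppose that the first $k$ centers have $k$-median cost $O(\OPT/m)$. With probability at least $0.99$, some grouping has $|U|\le hm$ and, after renumbering, $K_i\subseteq N_i\cap C_i$ for all $i$.
\end{lemma}

\begin{proof}
Say that a center $\ell$ \emph{serves} a regular cluster $C_i$ if $d(\ell,C_i)\le2\sigma$. If none of the first $k$ centers serves $C_i$, then by \eqref{eq:lip} every point of $X_i$ is farther than $\sigma/|C_i|$ from all of them. So $X_i$ contributes at least $\sigma/2$ to their cost, which is $O(\tau^2\sigma)$. There are thus $O(\tau^2)$ such clusters, and each further center falls in a given one of their cores with probability $\Omega(1/\tau^2)$. A point of $X_i$ serves $C_i$. Hence with probability at least $0.99$ all regular clusters are served.

In that case every $x\in X_i$ has $r(x)\le3\sigma/|C_i|$ by \eqref{eq:close}, and so $d(\ell(x),C_i)\le4\sigma$ by \eqref{eq:lip}. This puts $\ell(x)$ in $N_i\subseteq C_i$, so no cell meets two cores. Let $G_i$ be the union of the cells that meet $X_i$, and discard the cells that meet no core. We discard at most $4b$ points and obtain at least $k-3b/m$ groups, so this is a grouping.

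A point of $X_i$ can have weight above $6\sigma$ only if $|G_i|>2|C_i|$. In such a group the core points are outnumbered by the others. So at most $4b$ core points, and at most $8b=B$ points in all, have weight above $6\sigma$. All of them enter the pool. Since $|G_i|\ge|C_i|/2$, every remaining $x\in G_i$ satisfies
\[
d(x,C_i)\le d(\ell(x),C_i)+|C_i|\,r(x)\le4\sigma+12\sigma=\theta/10.
\]
Hence $x\in N_i\subseteq C_i$.

So far the pool has at most $12b$ points. If $G_i$ has fewer than $m/2$ points left, then more than $m/2$ points of $C_i$ are already in the pool. Adding these groups therefore at most doubles the pool, and $|U|\le24b=hm$. \qed
\end{proof}

\begin{lemma}\label{lem:sample}
There is a random batch of expected size $O(Th(k+q_0))$ with the following property. For each admissible $w$ there are $T$ independent points with distribution $w/|w|$ that can be read from the batch, except with probability $e^{-T/4}$.
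\end{lemma}

\begin{proof}
Let $v(y)$ be the size of the inner part containing $y$, or $m/2$ if $y$ is outer. Each cell has at most $B+m$ outer points, so $\sum_y1/v(y)=O(h(k+q_0))$. Give each point an independent Poisson process of rate 1, and give each arrival an independent uniform mark in $[0,1]$. The batch queries $y$ for each of its arrivals before time $2T/v(y)$.

Given $w$, keep the arrivals of $y$ whose mark is less than $w(y)$. The kept arrivals form a process of rate $|w|$, and their points are independent with distribution $w/|w|$. Admissibility gives $v(y)\le|w|$ whenever $w(y)>0$. So all kept arrivals before time $2T/|w|$ are in the batch. Their number is Poisson with mean $2T$, and it is below $T$ with probability at most $e^{-T/4}$. \qed
\end{proof}

\begin{lemma}\label{lem:quad}
Let $H$ be a symmetric $u\times u$ matrix with entries in $[0,1]$, and let $y_1,\dots,y_q$ be independent uniform indices. With probability at least $1-1/(q\nu^4)$, all $z,z'\in[0,1]^u$ with $\max_j|(H(z-z'))(y_j)|\le\nu u$ satisfy $|z^\top Hz-z'^\top Hz'|\le3\nu u^2$.
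\end{lemma}

\begin{proof}
Write $H_y$ for column $y$, and let $E=H^2-\frac uq\sum_jH_{y_j}H_{y_j}^\top$. Each entry of $E$ has mean zero and variance at most $u^2/q$. By Markov's inequality, the Frobenius norm of $E$ is at most $\nu^2u^2$ with the stated probability. For $v=z-z'$ we then have
\[
\|Hv\|^2=\frac uq\sum_j(Hv)(y_j)^2+v^\top Ev\le2\nu^2u^3.
\]
The difference of the two forms is $(z+z')^\top Hv$, and $\|z+z'\|\le2\sqrt u$. \qed
\end{proof}

\begin{lemma}\label{lem:lp}
For the grouping of Lemma~\ref{lem:group}, with probability at least $0.97$ some guess yields a candidate of cost at most $(1+O(\xi))\OPT$.
\end{lemma}

\begin{proof}
Let $Y_i=C_i\cap U=C_i\setminus K_i$, let $z_i^*$ be its indicator vector, and take $I=\{i:|Y_i|>\xi m\}$. Then $|I|\le h/\xi$, and $|K_i|\ge m/2$ for $i\notin I$.

\emph{The guess.} Fix $i\in I$. At least half of the points $c\in Y_i$ have $d(c,Y_i)\le4\Phi(Y_i)/|Y_i|$. We want $c_i$ to be one of them. Sort $Y_i$ by decreasing distance from $c_i$ and let $t=\lceil\xi|Y_i|\rceil$. We want $c_i'$ to have a position between $t$ and $2t-1$. Each of these two sets has at least $\xi^2m$ points, so a sample hits it with probability at least $\xi^2/h$. With probability at least $0.99$ both choices are available for all $i\in I$. Then fewer than $2\xi|Y_i|$ points of $Y_i$ are farther than $R_i$ from $c_i$, and
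\begin{equation}\label{eq:radius}
R_i\le\frac{d(c_i,Y_i)}{\xi|Y_i|}\le\frac{4\Phi(Y_i)}{\xi^3m^2}.
\end{equation}
Choose $s_i\in[|Y_i|,(1+\xi)|Y_i|]$, and choose the $g_{ij}$ so that $z^*$ satisfies \eqref{eq:finger}. Then $z^*$ is feasible and $\Lambda(z^*)\le8\OPT$. Let $z$ be the solution that the program returns.

\emph{The linear part.} By fact 1, the values $|K_i|\,d(x,y)$ for $y\in K_i$ lie in an interval of length $\theta$. So $|\tilde d(x,K_i)-d(x,K_i)|$ is always at most $\theta$. By Hoeffding's inequality it exceeds $\xi\theta/h$ with probability at most $2e^{-2T\xi^2/h^2}\le\xi/(hk)$. Therefore
\[
\mathbb{E}\sum_{x\in U}\max_i|\tilde d(x,K_i)-d(x,K_i)|\le2\xi\theta m\le2\xi\OPT.
\]
The sum bounds the error in the objective at every feasible point. Thus, with probability at least $0.99$,
\begin{equation}\label{eq:linear}
\Lambda(z)\le\Lambda(z^*)+O(\xi)\OPT.
\end{equation}

\emph{The quadratic part.} The triangle inequality gives
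\[
0\le\Gamma_i(x,y)\le2\min\{d(x,c_i),d(y,c_i)\}.
\]
The matrices $H_i$ do not depend on $y_1,\dots,y_q$. Apply Lemma~\ref{lem:quad} to $H_i/(2R_i)$ for each $i\in I$ with $R_i>0$; if $R_i=0$ then $H_i=0$. Both $z$ and $z^*$ satisfy \eqref{eq:finger}. So with probability at least $0.99$, using \eqref{eq:radius},
\begin{equation}\label{eq:quadratic}
\frac12\sum_{i\in I}\bigl|z_i^\top H_iz_i-z_i^{*\top}H_iz_i^*\bigr|\le\sum_{i\in I}3\nu R_ih^2m^2\le12\xi\OPT.
\end{equation}

\emph{The comparison.} We have $\Phi(w_i)=\Phi(K_i)+\sum_xz_i(x)d(x,K_i)+\Phi(z_i)$. For $i\notin I$, \eqref{eq:inner} gives $\Phi(z_i)\le2\xi\sum_xz_i(x)d(x,K_i)$. For $i\in I$ we use the identity
\[
\Phi(z_i)=|z_i|\sum_xz_i(x)d(x,c_i)-\tfrac12z_i^\top\Gamma_iz_i.
\]
Since $|z_i|\le s_i$ and $\Gamma_i\ge H_i$ entrywise,
\begin{equation}\label{eq:upper}
\sum_i\Phi(w_i)\le\sum_i\Phi(K_i)+(1+2\xi)\Lambda(z)-\frac12\sum_{i\in I}z_i^\top H_iz_i.
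\end{equation}
The matrices $\Gamma_i$ and $H_i$ differ only where both points are farther than $R_i$ from $c_i$. Hence $\frac12z_i^{*\top}(\Gamma_i-H_i)z_i^*\le2\xi|Y_i|\,d(c_i,Y_i)$. The same identity for $z^*$, together with $(1-2\xi)|Y_i|\ge(1-3\xi)s_i$, gives
\begin{equation}\label{eq:lower}
\OPT\ge\sum_i\Phi(K_i)+(1-3\xi)\Lambda(z^*)-\frac12\sum_{i\in I}z_i^{*\top}H_iz_i^*.
\end{equation}
Subtract \eqref{eq:lower} from \eqref{eq:upper}, and apply \eqref{eq:linear}, \eqref{eq:quadratic} and $\Lambda(z^*)\le8\OPT$. \qed
\end{proof}

\begin{lemma}\label{lem:estimate}
From $T$ independent landmarks with distribution $w/|w|$ one can estimate $\Phi(w)$ with relative error at most $2\xi$, except with probability $3e^{-\xi^2T/4}$.
\end{lemma}

\begin{proof}
Let $f(y)=\sum_xw(x)d(x,y)$, whose mean at a sample is $2\Phi(w)/|w|$. Let $c$ minimize $f$ over the first $T/2$ samples. Then $f(c)\le4\Phi(w)/|w|$ except with probability $2^{-T/2}$. For each other sample $y$, the quantity $f(c)+f(y)-|w|\,d(y,c)$ lies in $[0,2f(c)]$ and has mean $2\Phi(w)/|w|$. By Hoeffding's inequality, its average is within $\xi f(c)$ of this mean except with probability $2e^{-\xi^2T/4}$. Multiply the average by $|w|/2$. \qed
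\end{proof}

\section{Hardness Results}

In this section all distances are part of the input. For $k$-median and $k$-means, a cluster pays the sum of the distances, or of the squared distances, to its best center in $S$. A \emph{blob} is a set of points at a single location.

\subsection{Small Clusters}

\begin{theorem}\label{thm:error}
There is an absolute constant $c_0>0$ such that the following holds for all fixed rationals $0<\epsilon\le\alpha\le1$ and $\zeta>0$, and for each of the min-sum, $k$-median and $k$-means objectives in finite metrics. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains error at most $c_0\epsilon/\alpha$ with probability $2/3$ on all instances with the $(1+\alpha,\epsilon)$-property. This holds even if the target is optimal and all its clusters have at least $n^{1-\zeta}$ points.
\end{theorem}

For $\alpha<c_0$ it follows that the running time in Theorem~\ref{thm:main} cannot be made polynomial in $\tau$, unless $\mathrm{NP}=\mathrm{RP}$. The idea is to build a hard instance whose cost grows linearly with the distance from its optimum. Such an instance has the $(1+\alpha,O(\alpha))$-property. We then let it occupy a $\Theta(\epsilon/\alpha)$ fraction of the points.

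\begin{proof}
By \cite{vv}, it suffices to distinguish unsatisfiable formulas $\varphi$ from those with exactly one satisfying assignment in randomized polynomial time. Take the instance of Lemma~\ref{lem:base}, with $N$ points and $k_0$ clusters, and replace each point by a blob of $M$ copies. Let $\mu=c_1\epsilon/\alpha$ for a small constant $c_1$. Add $p_0=\lceil N/\mu\rceil$ \emph{padding} blobs of $M$ points each, and set $k=k_0+p_0$. Each padding blob is at distance $10N^2M^2$ from all other points. Then $NM/\mu\le n\le3NM/\mu$, and $M\ge n^{1-\zeta}$ for a suitable $M=\poly(N)$.

Suppose that $\varphi$ has exactly one satisfying assignment. Let the target consist of the copied planted clusters and the padding blobs. A clustering that costs at most twice as much as the target never mixes a padding blob with other points. It therefore uses at most $k_0$ clusters on the copies, and the target is optimal by Lemma~\ref{lem:base}.

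By the same lemma, a $(1+\alpha)$-approximation misclassifies $O(\alpha NM)$ copies. If it has $k_0-j$ nonempty clusters of copies, then it misclassifies at least $jM$ copies, so $j=O(\alpha N)$. It splits at most $j$ padding blobs. Its error is thus $O(\alpha\mu)$, which is less than $\epsilon$ for small $c_1$. So the instance has the $(1+\alpha,\epsilon)$-property.

Now run the supposed algorithm, stopping it at its time bound. For each $t\le M$, restrict its output to the $t$-th copies, which gives a partition of the $N$ points. Accept if one of these partitions has more than $(1-\kappa)k_0$ perfect clusters. By Lemma~\ref{lem:base} we never accept an unsatisfiable formula. If $\varphi$ is uniquely satisfiable and the error is at most $c_0\epsilon/\alpha$, then for some $t$ at most $3c_0N/c_1$ of the $t$-th copies are misclassified. Each spoils at most two planted clusters. Since $k_0=\Theta(N)$, we accept if $c_0$ is small enough. \qed
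\end{proof}

The construction rests on a theorem of Paradise \cite{par}, which was stated as a hypothesis in \cite{fks}. It gives a polynomial-time map from a CNF formula $\varphi$ to a CNF formula $\psi$ in which clause lengths and numbers of occurrences of variables are bounded by a constant. If $\varphi$ is unsatisfiable, every assignment violates a constant fraction of the clauses of $\psi$. If $\varphi$ has exactly one satisfying assignment, then so does $\psi$, and an assignment that violates $j$ clauses of $\psi$ differs from it in $O(j)$ variables.

\begin{lemma}\label{lem:cover}
For a constant $r\ge3$, one can compute from $\varphi$ in polynomial time a family of $r$-element sets, divided into $p$ classes, on a universe of $rp$ elements. Each class has $O(1)$ sets, and each element is in $O(1)$ sets. Each class has at least two \emph{private} elements, which lie in all its sets and in no others. A \emph{selection} takes one set from each class, and its \emph{defect} is the number of uncovered elements.
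\begin{enumerate}
\item If $\varphi$ is unsatisfiable, every selection has defect $\Omega(p)$.
\item If $\varphi$ is uniquely satisfiable, there is a \emph{planted} selection of defect 0, and every selection of defect $j$ differs from it in $O(j)$ classes.
\end{enumerate}
\end{lemma}

\begin{proof}
For each variable $x$ of each clause $D$ of $\psi$, create elements $(D,x,0)$ and $(D,x,1)$. Each occurring variable $x$ has a class with the sets $\{(D,x,v):D\ni x\}$ for $v=0,1$. Each clause $D$ has a class with a set $\{(D,x,1-a_x):x\in D\}$ for every assignment $a$ of its variables that satisfies it. Add private elements so that all sets have a common size $r$. The universe then has $rp$ elements.

The sets selected for the variables define an assignment. If the set selected for $D$ disagrees with this assignment at $x$, then one of $(D,x,0)$ and $(D,x,1)$ is uncovered. So a selection of defect $j$ has at most $j$ disagreeing clauses, and its assignment violates at most $j$ clauses. The selection that follows a satisfying assignment covers everything. Both claims now follow from the properties of $\psi$. \qed
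\end{proof}

\begin{lemma}\label{lem:base}
There is a constant $\kappa>0$ such that, for each of the three objectives, one can compute from $\varphi$ in polynomial time a metric on $N$ points with distances 1 and 2, a number $k_0=\Theta(N)$, and a family of \emph{perfect} clusters, as follows.
\begin{enumerate}
\item If $\varphi$ is unsatisfiable, no partition has more than $(1-\kappa)k_0$ perfect clusters.
\item If $\varphi$ is uniquely satisfiable, there is a \emph{planted} partition into $k_0$ perfect clusters. After each point is replaced by a blob of $M$ copies, for any $M$, this partition is an optimal $k_0$-clustering, and every $(1+\alpha)$-approximation differs from it on $O(\alpha NM)$ copies.
\end{enumerate}
\end{lemma}

\begin{proof}
In both constructions we turn the family of Lemma~\ref{lem:cover} into a graph of bounded degree. Adjacent vertices are at distance 1, and other pairs are at distance 2.

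\emph{Min-sum.} We use the gadget for partition into triangles \cite{gj} with $r$-cliques. Each element is a vertex. For each set $F$ and each $e\in F$, add a vertex $a_{F,e}$ and a block $B_{F,e}$ of $r-1$ vertices. The perfect clusters are
\[
\{a_{F,e}:e\in F\},\qquad B_{F,e}\cup\{e\},\qquad B_{F,e}\cup\{a_{F,e}\},
\]
and two vertices are adjacent if they share one of them. There are no other $r$-cliques. Let $k_0=N/r$.

If all new vertices of $F$ lie in perfect clusters of a partition, there are two possibilities. Either the partition contains all clusters of the first two kinds for $F$, and we say that $F$ is \emph{used}, or it contains all those of the third kind. Used sets are disjoint. The planted partition uses exactly the sets of the planted selection.

Consider a partition with $k_0-j$ perfect clusters, so that $rj$ vertices lie outside them. In all but $O(j)$ classes, the private elements and all new vertices lie in perfect clusters. Such a class has exactly one used set. These sets extend to a selection of defect $O(j)$, which proves claim 1. In the satisfiable case it also shows that all but $O(j)$ planted clusters occur in the partition.

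A cluster with $s$ points and $t$ nonadjacent pairs costs
\[
\binom s2+t=\binom r2+\Bigl(r-\frac12\Bigr)(s-r)+\frac{(s-r)^2}{2}+t.
\]
So a $k_0$-clustering with $j$ imperfect clusters costs at least $V+j/2$, where $V=k_0\binom r2$ is the planted cost.

Let $Q$ be a $k_0$-clustering of the copies. Choose one copy of each point independently and uniformly, and let $Q'$ be the induced clustering. The cost of $Q$ is $M^2$ times the expected cost of $Q'$, so the planted partition is optimal. For a planted cluster $P$, let $e_P$ be the probability that $P$ is not a cluster of $Q'$. If $Q$ is a $(1+\alpha)$-approximation, the preceding bounds give $\sum_Pe_P=O(\alpha N)$.

Two points of $P$ receive independent labels, which agree with probability at least $1-e_P$. So the first point takes some label $i(P)$ with probability at least $1-e_P$. Cluster $i(P)$ of $Q'$ therefore equals $P$ with probability at least $1-2e_P$. It follows that the labels $i(P)$ with $e_P<1/4$ are distinct, and that at most $2e_PrM$ copies from $P$ have another label in $Q$. Hence $Q$ misclassifies at most $\sum_P4e_PrM=O(\alpha NM)$ copies.

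\emph{$k$-median and $k$-means.} The vertices are the elements and the sets. Join each set to its elements and to the other sets of its class. The perfect clusters are the closed neighborhoods of the sets, and $k_0=p$. Any $p-j$ disjoint perfect clusters extend to a selection of defect at most $rj$, which proves claim 1. The neighborhoods of the planted sets form the planted partition, whose cost after copying is $M(N-p)$.

Every copy that is not at the location of a center pays at least 1. So any $p$-clustering costs $M(N-p+e)$ for some $e\ge0$, and at most $eM$ copies are at distance 2 from their centers. In particular, at most $e$ vertices are at distance 2 from all centers. In each class that has a center at one of its sets, select one such center. Suppose that $j$ classes have none, so that at most $j$ centers are unselected. Each private element of these classes is a center or is at distance 2 from all centers. Thus $2j\le j+e$, and $j\le e$.

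The selected sets therefore cover all but $O(e)$ elements. By Lemma~\ref{lem:cover}, all but $O(e)$ clusters are centered at distinct planted sets. Match these clusters to the corresponding planted clusters. A misclassified copy is either at distance 2 from its center or within distance 1 of one of the $O(e)$ other centers. There are $O(eM)$ such copies, and $e\le\alpha N$ for a $(1+\alpha)$-approximation. \qed
\end{proof}

\subsection{Stability under Deleting a Cluster}

Write $\OPT_j$ for the optimal min-sum cost with $j$ clusters. The next reduction uses a feature that $k$-median lacks: a cluster becomes cheaper to join when it gives some of its points away. We make giving them away play the role of opening a facility.

\begin{theorem}\label{thm:deletion}
Fix $G\ge1$ and $\rho<1.463$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates metric min-sum within a factor $\rho$ on all instances with $\OPT_{k-1}\ge G\cdot\OPT_k$.
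\end{theorem}

\begin{proof}
In uncapacitated facility location we open some facilities $v\in F$ at costs $f_v$, and each of $N$ clients pays its distance to an open facility. Unless $\mathrm{P}=\mathrm{NP}$, no constant factor below $1.463$ is attainable in polynomial time, even if all distances between clients and facilities are 1 or 3. This is the theorem of Guha and Khuller \cite{gk} as strengthened by Sviridenko; see \cite{vygen}.

If all $f_v$ exceed $7N$, opening the cheapest facility is a $1.25$-approximation. We may therefore assume that the optimum $V$ lies in $[N,10N]$, and delete the facilities with $f_v>10N$. Fix a small $\delta\in(0,1)$, and let $\lambda$ be the least integer with $\lambda\ge\max(|F|,2N/\delta,40GN)$.

Each client becomes one point. Each facility $v$ becomes three blobs $Z_v,Y_v,W_v$ of sizes $\lambda,\lambda^2,\lambda^5$. They lie in this order on a line, with gaps $\lambda^{-4}$ and $f_v\lambda^{-6}$. A client has its original distance to all three blobs of $v$. Distinct clients are at distance 2, and so are blobs of distinct facilities. This is a metric. Set $k=2|F|$.

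Given a solution of cost $V$, form the clusters $Z_v$ and $Y_v\cup W_v$ if $v$ is open, and $Z_v\cup Y_v$ and $W_v$ otherwise. These cost $\lambda f_v$ and $1/\lambda$, respectively. Add each client to the blob $Z_v$ of its facility, where it pays $\lambda$ times its distance. Pairs of clients cost at most $N^2$ in total. Therefore
\[
\OPT_k\le\lambda V+N^2+1\le(1+\delta)\lambda V\le20\lambda N\le\frac{\lambda^2}{2G}.
\]

Conversely, take a clustering with at most $k$ clusters and cost less than $\lambda^2$. The cost is an affine function of the way one blob is divided among the clusters. So we can make the blobs whole, one at a time, without raising it. Each of the following would now cost at least $\lambda^2$: blobs of two facilities in one cluster, $Z_v$ together with $W_v$, or a client together with $Y_v$ or $W_v$.

The $k$ blobs $Z_v$ and $W_v$ thus lie in $k$ different clusters, which shows that $\OPT_{k-1}\ge\lambda^2\ge G\cdot\OPT_k$. Moreover, each $Y_v$ is with $Z_v$ or with $W_v$. Open $v$ in the second case. Every client is with the blob $Z_v$ of an open facility, and the clustering costs at least $\lambda$ times as much as the resulting solution. A $\rho$-approximate clustering costs less than $\lambda^2$, so it yields a solution of cost at most $\rho(1+\delta)V$. For small $\delta$ this factor is below $1.463$. \qed
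\end{proof}

\section{Conclusion}

When the optimal clusters have $\Omega(\epsilon n)$ points and none is a singleton, approximation stability with any fixed $\alpha$ lets us optimize min-sum to any fixed accuracy with $O(k\log k)$ one versus all queries. When clusters may be polynomially smaller, the factor $1/\alpha$ in the error is unavoidable unless $\mathrm{NP}=\mathrm{RP}$. Our scheme uses adaptive queries, and its constants and exponent are far too large for use on sequence data, where the algorithm of \cite{vbrtx11} is much faster. It remains open whether error $\epsilon$ can be reached under our assumptions in time nearly linear in $nk$.

\end{document}
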